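\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}

\begin{document}

\title{Separation trees for general families of distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hu, Wang and Wu showed that parameterized separation trees determine the
chaining functional of a translation-invariant family of distances whose
balls are convex and contract at a prescribed rate from each scale to the
next. We study what remains when these assumptions are removed. The
representation holds on an arbitrary set as soon as the balls satisfy a
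nesting condition across $h$ scales, with a constant of order at most
$\log^2(2h)$. If the distances are comparable to squared Hilbert distances,
the constant is at most of order $\log^*h$. For such families on a finite
set $T$, no nesting is needed to obtain the factor $\log^*|T|$.

Both $\log^*$ bounds are optimal. The examples also show that the growth
$\varphi_{j+1}\ge\theta r\varphi_j$, where $r$ is the ratio of consecutive
scales, guarantees the tree representation exactly when $\theta>1$, and that
the representation fails for the distances defined by a general L\'evy
measure.
\end{abstract}

\maketitle

\section{Introduction and main results}

Consider a canonical process $X_t=\sum_it_iX_i$, $t\in T$, with independent
symmetric coordinates. In the Gaussian case one metric on $T$ determines the
order of $\E\sup_{t\in T}X_t$ \cite{T87}. Other laws require a family of
distances. Such families are used for regular log-concave tails
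\cite{T94,L97}, for Bernoulli processes \cite{BL,Tbook}, for arbitrary
log-concave tails \cite{HWWm}, and also for infinitely divisible processes
\cite{BM}.

A partition or a majorizing measure certifies that the chaining functional
is small. A separated tree certifies that it is large. For a single metric
the two kinds of certificate always match; see \cite{Tbook,GZ,MN,BDOS}. Hu,
Ulyanov and Wang \cite{HUW} introduced parameterized separation trees and
proved the corresponding statement for regular log-concave tails. Hu, Wang
and Wu \cite{HWW} then extended it to abstract families of distances on a
vector space, assuming convexity and contraction of the balls. Their
Theorem~1.2 is the starting point of this paper. We weaken its assumptions,
bound the loss when they are dropped altogether, and find the exact order of
the worst loss for Hilbertian families.

We first recall the quantities of \cite{HWW}. Logarithms are to base $2$,
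and $\log^*x$ is the least $k\ge1$ for which the $k$-fold logarithm of $x$
is at most $1$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also
$b\lesssim a$. Subscripts list the parameters on which $C$ may depend. Put
$N_0=1$ and $N_n=2^{2^n}$ for $n\ge1$, and fix a power of two $r\ge4$.

Let $T$ be any non-empty set. A \emph{family of distances} on $T$ consists
of symmetric functions $\varphi_j:T\times T\to[0,\infty]$, $j\in\mathbb Z$,
which vanish on the diagonal and satisfy
\begin{equation}\label{basic}
\varphi_j\le\varphi_{j+1},\qquad
\varphi_j(s,t)\le2\bigl(\varphi_j(s,u)+\varphi_j(u,t)\bigr),
\end{equation}
together with a distance $d_0$ such that
\begin{equation}\label{initial}
d_0(s,t)\le r^{-j}\quad\Longrightarrow\quad\varphi_j(s,t)\le1.
\end{equation}
Write $B_j(t,c)=\{s:\varphi_j(t,s)\le c\}$. For $A\subset T$ and $n\ge1$ let
\[
j_0(A)=\sup\{j:\operatorname{diam}_{d_0}A\le r^{-j}\},\qquad
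j_n^\varphi(A)=\sup\{j:\varphi_j\le2^n\text{ on }A\times A\},
\]
with $\sup\varnothing=-\infty$, and let $j_0=j_0(T)$. The partition
functional is
\[
\gamma_\varphi(T)=r^{-j_0}+\inf_{(\mathcal A_n)}\sup_{t\in T}
\sum_{n\ge1}2^nr^{-j_n^\varphi(A_n(t))}.
\]
Here $(\mathcal A_n)$ runs over the partition schemes of $T$, that is, the
increasing sequences of partitions with $|\mathcal A_n|\le N_n$, and
$A_n(t)$ is the cell of $t$. For a countably supported probability measure
$\mu$ on $T$ let
\[
k_n^\mu(t)=\sup\{j:\mu(B_j(t,2^n))\ge N_n^{-1}\}.
\]
The measure functional is
\[
\mathcal M_\varphi(T)=r^{-j_0}+\inf_\mu\sup_{t\in T}
\sum_{n\ge1}2^nr^{-k_n^\mu(t)}.
\]

\begin{definition}
A \emph{separation tree} with root $H\subset T$ is a finite family
$\mathcal T\ni H$ of non-empty subsets of $H$, any two of which are nested
or disjoint. The children of each non-terminal node $A$ share parameters
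$\mathbf n=n\ge1$ and $\mathbf j=j$, and $\mathbf n$ increases strictly
along branches. If $|A|\ge N_n/2$, then $j\in\mathbb Z$, there are exactly
$N_n/2$ children, and distinct children $B,B'$ satisfy
\[
\inf\{\varphi_{j+2}(s,t):s\in B,\ t\in B'\}>2^n.
\]
Otherwise $j=\infty$ and the children are the singletons of $A$. With
$S_{\mathcal T}$ denoting the union of the terminal nodes, put
\[
\rho_\varphi(T)=\sup_{H,\mathcal T}\Bigl[r^{-j_0(H)}+
\inf_{t\in S_{\mathcal T}}\sum_{t\in A\in\mathcal T\setminus\{H\}}
2^{\mathbf n(A)}r^{-\mathbf j(A)}\Bigr].
\]
\end{definition}

Theorem~1.2 of \cite{HWW} concerns translation-invariant families on a
vector space containing $T$. It states that the three functionals are
equivalent if the balls $B_j(c)=B_j(0,c)$ satisfy
\begin{equation}\label{old}
aB_j(c)+bB_j(c)\subset(a+b)B_j(c),\qquad
B_{j+1}(8r2^n)\subset\tfrac1{20}B_j(2^n)
\end{equation}
for all $a,b\ge0$ and $n\ge0$. We use instead the following \emph{nesting
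condition with lag $h$}, which involves only points of $T$:
\begin{equation}\label{nest}
\varphi_{j+h}(s,t)\le2r^h\,2^n\quad\Longrightarrow\quad
\varphi_j(s,t)\le2^n,\qquad s,t\in T,\ j\in\mathbb Z,\ n\ge0.
\end{equation}
The first relation in \eqref{old} gives
$\frac1{20}B_j(c)\subset B_j(c)$. Hence \eqref{old} implies \eqref{nest}
with $h=1$, and our first theorem contains the result just quoted.

\begin{theorem}\label{main1}
Assume \eqref{basic} and \eqref{initial}. Let $h\ge1$ be an integer such
that either \eqref{nest} holds or $|T|\le N_h$. Then
\[
\rho_\varphi(T)\lesssim_r\mathcal M_\varphi(T)\lesssim\gamma_\varphi(T)
\lesssim_r\log^2(2h)\,\rho_\varphi(T).
\]
\end{theorem}

Thus, for every family of distances on a large finite set, trees lose at
most a factor of order $(\log\log\log|T|)^2$.

Call $\varphi$ \emph{$\alpha$-Hilbertian} if for every $j$ there is a map
$f_j$ from $T$ to a Hilbert space with
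\[
\alpha^{-1}\varphi_j(s,t)\le\|f_j(s)-f_j(t)\|^2\le\varphi_j(s,t).
\]
The maps at different scales need not be related. The main example is
\begin{equation}\label{levy}
\varphi_j(s,t)=\int\bigl(r^{2j}|s-t|^2\wedge1\bigr)\,d\sigma,\qquad
d_0(s,t)=\|s-t\|_{L^2(\sigma)},\qquad T\subset L^2(\sigma).
\end{equation}
This is the family attached to an infinitely divisible process with L\'evy
measure $\sigma$; counting measure gives the Bernoulli family. It is
$2$-Hilbertian, because
$\frac12(x^2\wedge1)\le1-e^{-x^2}\le x^2\wedge1$ and
$1-e^{-(x-y)^2}=\frac12\E|e^{ixG}-e^{iyG}|^2$ for a centered Gaussian $G$
of variance $2$.

\begin{theorem}\label{main2}
Under the assumptions of Theorem~\ref{main1}, suppose that $\varphi$ is
$\alpha$-Hilbertian. Then
\[
\gamma_\varphi(T)\lesssim_{r,\alpha}(\log^*h)\,\rho_\varphi(T).
\]
In particular, every $\alpha$-Hilbertian family of distances on a finite set
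satisfies
$\gamma_\varphi(T)\lesssim_{r,\alpha}(\log^*|T|)\,\rho_\varphi(T)$.
\end{theorem}

Neither estimate can be improved.

\begin{theorem}\label{main3}
For every sufficiently large integer $M$, and for each of the following
requirements, there is a $2$-Hilbertian family of distances on a set $T$
with $|T|\le M$ which meets the requirement and satisfies
\[
\rho_\varphi(T)\lesssim_r1,\qquad\gamma_\varphi(T)\gtrsim\log^*M.
\]
\begin{enumerate}[label=\textup{(\alph*)}]
\item $T$ lies in a vector space, each $\varphi_j(s,t)$ is a seminorm of
$s-t$, and $\varphi_{j+1}\ge r\varphi_j$.
\item Condition \eqref{nest} holds with $h=M$.
\item The family has the form \eqref{levy}.
\end{enumerate}
\end{theorem}

If $\varphi_{j+1}\ge\theta r\varphi_j$ with $\theta>1$, then \eqref{nest}
holds with $h=\lceil1/\log\theta\rceil$, so
$\gamma_\varphi\asymp_{r,\theta}\rho_\varphi$. By (a) this fails at
$\theta=1$, even with convex balls. In particular, the second assumption in
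\eqref{old} cannot simply be deleted. Conjecture~5.1 of \cite{HWW} amounts
to $\gamma_\varphi\lesssim_r\rho_\varphi$ for \eqref{levy} with counting
measure. We do not decide that case here, but (c) shows that the statement
is false for general $\sigma$. For families that are not Hilbertian, we do
not determine the worst loss between the bounds of Theorems~\ref{main1}
and~\ref{main3}.

Growth and nesting assumptions related to \eqref{nest} go back to
Talagrand's partition schemes \cite{T94,Tbook}. In that method, which is
also the method of \cite{HWW}, nested balls make the increments of a set
functional telescope. Our proof uses no growth functional. We fix a law on
$T$ and sample a random tree from it. Since this tree contains no large
separation tree, its leaves can be matched cheaply at every level. The
matchings give couplings which turn an approximation of the law by many
points into an approximation by far fewer points. The use of a fixed law and
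of its approximation errors is close in spirit to the rate--distortion
approach of \cite{LZ,HWWm}.

Section~\ref{s2} reduces the problem to one measure, and Section~\ref{s3}
constructs the couplings. Theorems~\ref{main1}, \ref{main2} and~\ref{main3}
are proved in Sections~\ref{s4}, \ref{s5} and~\ref{s6}.

\section{Classical results and a reduction to one measure}\label{s2}

The arguments in this section are known. We include them because our setting
has no linear structure.

All three functionals are infinite if $j_0=-\infty$ and zero if
$j_0=\infty$. Until the end of Section~\ref{s5} we therefore assume
$j_0\in\mathbb Z$, and write
\[
\Delta=r^{-j_0},\qquad\rho=\rho_\varphi(T).
\]
Then $\varphi_{j_0}\le1$ on $T$, and the tree $\{T\}$ gives
$\Delta\le\rho$.

\begin{lemma}[{\cite[Proposition 2.1 and Theorem 4.1]{HWW}}]\label{easy}
We have $\rho\lesssim_r\mathcal M_\varphi(T)\lesssim\gamma_\varphi(T)$.
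\end{lemma}

\begin{proof}
Fix $\mu$ and a separation tree. Consider children with parameters $n\ge3$
and $j<\infty$. Balls $B_{j+2}(t,2^{n-2})$ centered in different children
are disjoint, and $N_n/2>N_{n-2}$. So $k^\mu_{n-2}\le j+1$ on the whole of
some child. Follow such children. The steps with $n\le2$ have $j+2>j_0$ and
contribute $\lesssim_r\Delta$. This proves the first inequality.

Given a partition scheme, choose $\mu$ with
$\mu(A)\ge2^{-n}/N_n\ge1/N_{n+1}$ for all $A\in\mathcal A_n$, $n\ge1$. Then
$k^\mu_{n+1}(t)\ge j_n^\varphi(A_n(t))$ and $k_1^\mu\ge j_0$, which gives
the second.
\end{proof}

For a probability measure $\mu$ on a finite set $F\subset T$, put
\[
\bar k_n^\mu(t)=\min\{k_n^\mu(t),j_0+n\},\qquad
S_\mu(t)=\sum_{n\ge1}2^nr^{-\bar k_n^\mu(t)}.
\]
The sequence $\bar k_n^\mu(t)$ is non-decreasing in $n$ and at least $j_0$.

\begin{lemma}\label{cells}
For $n\ge1$ there is a partition $\mathcal Q_n$ of $F$ into at most
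$N_{n+1}$ cells such that, on each cell, $\bar k_n^\mu$ has a constant value
$j$ and $\varphi_j\le2^{n+4}$.
\end{lemma}

\begin{proof}
For each of the $n+1$ possible values $j$, take a maximal set of points with
$\bar k_n^\mu=j$ whose balls $B_j(\cdot,2^n)$ are disjoint. It has at most
$N_n$ elements. By \eqref{basic}, every point with $\bar k_n^\mu=j$ is at
$\varphi_j$-distance at most $2^{n+2}$ from one of them. Group the points
accordingly and use \eqref{basic} again.
\end{proof}

The next statement is a minimax principle of Fernique type; compare
\cite{Tbook,BM,BDOS}. The convex functional in its proof is of the kind used
in \cite{HWWm}.

\begin{proposition}\label{minimax}
We have $\gamma_\varphi(T)\lesssim_r\Delta+\sup_\nu\int S_\nu\,d\nu$, where
$\nu$ runs over the finitely supported probability measures on $T$.
\end{proposition}

\begin{proof}
Denote the right-hand side by $V$ and assume $V<\infty$. Fix a finite
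$F\subset T$. For a probability measure $\mu$ on $F$ let
\[
G_j(t)=-\log\sum_{s\in F}\mu(s)2^{-\varphi_j(s,t)},\qquad
J_\mu(t)=\sum_{j>j_0}r^{-j}G_j(t).
\]
Let $n(j)\in\{1,2,\ldots,\infty\}$ be the least $n$ with $k_n^\mu(t)\ge j$.
Splitting the sum over $s$ according to whether $\varphi_j(s,t)\le2^n$, for
$n=n(j)$ and for $n<n(j)$, gives
\[
2^{n(j)-1}-1\le G_j(t)\le2^{n(j)+1}.
\]
Moreover,
\[
\sum_{n\ge1}2^nr^{-k_n^\mu(t)}=(r-1)\sum_{j>j_0}r^{-j}(2^{n(j)}-2).
\]
Replacing $k_n^\mu$ by $\bar k_n^\mu$ adds at most $\Delta$. Hence
$\Delta+S_\mu(t)\asymp_r\Delta+J_\mu(t)$.

Let $v=\sup_\nu\int J_\nu\,d\nu\lesssim_rV$, with $\nu$ supported in $F$.
Since $J_\mu(t)$ is convex in $\mu$, the set
$K=\{u\in\mathbb R^F:u\ge J_\mu\text{ for some }\mu\}$ is convex. If it
missed $\{u:\max u<v+\Delta\}$, separation would give a probability measure
$\nu$ with $\int u\,d\nu\ge v+\Delta$ on $K$. This is impossible: if $\mu$
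is the average of $\nu$ and the uniform measure, then $J_\mu$ is finite and
$J_\mu\le J_\nu+\Delta/3$. Thus some $\mu$ has $\max_FS_\mu\lesssim_rV$.

For this $\mu$, let $\mathcal A_n^F=\{F\}$ for $n\le4$, and let
$\mathcal A^F_{n+4}$ be the common refinement of
$\mathcal Q_1,\ldots,\mathcal Q_n$. This is a partition scheme of $F$, and
\[
\sum_{n\ge1}2^nr^{-j_n^\varphi(A_n^F(t))}\le30\Delta+16S_\mu(t)\lesssim_rV.
\]
Finally, take an ultrafilter on the finite subsets of $T$ containing
$\{F:t\in F\}$ for every $t$. Put two points in the same cell of
$\mathcal A_n$ if they share a cell of $\mathcal A_n^F$ for almost all $F$.
This defines a partition scheme of $T$. Any strict lower bound for the sum
at a point $t$ is witnessed by finitely many pairs of points in the cells
$A_n(t)$, and so holds for some $F$. The displayed bound therefore passes to
$(\mathcal A_n)$.
\end{proof}

\section{Matchings on trees and couplings}\label{s3}

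In Sections~\ref{s3}--\ref{s5} we assume $\rho<\infty$ and fix a probability
measure $\nu$ with finite support $F\subset T$. Functions on $F$ are
regarded as random variables under $\nu$. We write $k_n=\bar k_n^\nu$. The
letter $n$ now denotes a \emph{level}, that is, an integer $n\ge7$. Every
level satisfies
\begin{equation}\label{seven}
(8n)^n\le N_{n-1}.
\end{equation}
Define labels and weights by
\[
\lambda_n(t)=
\begin{cases}
k_{n+4}(t)+1,&k_{n+4}(t)<\min\{k_{n+5}(t),\,j_0+n+4\},\\
\infty,&\text{otherwise},
\end{cases}
\qquad w_n(t)=2^nr^{-\lambda_n(t)}.
\]
For fixed $t$, the finite values of $\lambda_n(t)$ exceed $j_0$ and increase
strictly with $n$. Also $w_n\le2^n\Delta$, and $w_n\equiv0$ for large $n$.
Hence
\[
W:=\sum_n\E w_n<\infty.
\]
By the definition of $k^\nu_{n+4}$,
\begin{equation}\label{smallball}
\lambda_n(t)=j<\infty\quad\Longrightarrow\quad
\nu(B_j(t,2^n))<N_{n+4}^{-1}.
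\end{equation}
The partition $\mathcal L_n$ of $F$ generated by
$\lambda_7,\ldots,\lambda_n$ has at most $(n+5)^n\le N_n$ cells.

Since $k_m(t)\to\infty$, the series $S_\nu(t)$ splits into finite runs on
which $k_m(t)$ is constant. Each run sums to at most twice its last term. If
that term has index $m\ge11$, it equals $16rw_{m-4}(t)$ or
$2^mr^{-m}\Delta$. Therefore
\begin{equation}\label{SW}
\E S_\nu\lesssim_rW+\Delta.
\end{equation}
By Proposition~\ref{minimax}, our task is to bound $W$. We use the costs
\[
c_n(s,t)=
\begin{cases}
r^{-j}\min\{\varphi_j(s,t),2^n\},&\lambda_n(s)=\lambda_n(t)=j<\infty,\\
\max\{w_n(s),w_n(t)\},&\text{otherwise}.
\end{cases}
\]

Fix $M>7$, and view $\Omega=\prod_{n=7}^{M-1}\{1,\ldots,N_n\}$ as the set of
leaves of a rooted tree. A \emph{vertex of level $n\le M$} is a set of
leaves with prescribed coordinates of index less than $n$. For $n<M$ it has
$N_n$ children. Two leaves \emph{split at $n$} if $n$ is the first
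coordinate in which they differ. The next lemma is the step that uses
separation trees.

\begin{lemma}\label{matching}
Let $x:\Omega\to F$ be such that $\lambda_n\circ x$ is constant on each
vertex of level $n$, for all $n<M$. There are bijections $\pi_n$ of $\Omega$
such that $\omega$ and $\pi_n\omega$ always split at $n$, and
\[
\frac1{|\Omega|}\sum_{\omega\in\Omega}\sum_{n<M}
c_n\bigl(x(\omega),x(\pi_n\omega)\bigr)\lesssim\rho.
\]
\end{lemma}

\begin{proof}
For each $n$, list the pairs that split at $n$ in order of non-decreasing
cost $c_n$. Accept a pair if neither leaf is in a pair accepted before. Let
$a_n(\omega)$ be the cost of the accepted pair containing $\omega$, or $0$
if there is none. If $\omega,\omega'$ split at $n$, then
\[
c_n(x(\omega),x(\omega'))\ge\min\{a_n(\omega),a_n(\omega')\}.
\]
Write $\lambda_n$ for $\lambda_n(x(\omega))$. Let $p_n(\omega)$ be the
largest integer $p\ge1$ with $2^pr^{-\lambda_n}<a_n(\omega)$, or $0$ if
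there is none. Then $0\le p_n\le n-1$ and
$a_n\le2^{p_n+1}r^{-\lambda_n}$. For leaves that split at $n$,
\begin{equation}\label{sep}
p_n(\omega)=p_n(\omega')=p\ge1\quad\Longrightarrow\quad
\varphi_{\lambda_n}(x(\omega),x(\omega'))>2^p.
\end{equation}

We claim that, for $7\le m\le M$, the set
\[
\Omega_m=\Bigl\{\omega:\sum_{m\le n<M}a_n(\omega)>\rho\Bigr\}
\]
has density less than $4^{-m}$ in $\Omega$. Otherwise it has density at
least $\theta_m:=4^{-m}$ in some vertex of level $m$. Put
$\theta_{n+1}=\theta_n/(2n)$. By \eqref{seven},
$\theta_{n+1}\ge1/N_{n-1}$.

Starting from this vertex and its intersection with $\Omega_m$, we prune the
tree. Suppose that $v$ is a retained vertex of level $n<M$, carrying a set
$U\subset v$ of density at least $\theta_n$. Choose $U'\subset U$ of density
at least $2\theta_{n+1}$ in $v$ on which $p_n$ has a constant value $p$. The
set $U'$ has density at least $\theta_{n+1}$ in at least
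$\theta_{n+1}N_n\ge N_{n-1}$ children of $v$. Call $v$ a \emph{record} if
$p\ge1$ and $p$ exceeds the values chosen at all retained ancestors of $v$.
Retain $N_p/2$ of these children if $v$ is a record, and one otherwise. Each
retained child carries its intersection with $U'$.

Let $\Lambda\subset\Omega_m$ be the set of leaves retained at the end. Take
$x(\Lambda)$ as a root. For each retained child $v'$ of a record of level
$n$, take $x(\Lambda\cap v')$ as a node, with parameters $\mathbf n=p$ and
$\mathbf j=\lambda_n-2$. By \eqref{sep}, the nodes coming from one record
are separated as required, and in particular disjoint. The values of
$\mathbf n$ increase along branches. We have thus obtained a separation
tree. Hence some $\omega\in\Lambda$ satisfies
\[
\sum_{\text{records}}2^{p_n}r^{-\lambda_n}\le r^{-2}\rho,
\]
the sum being over the levels of the records containing $\omega$.

Along this branch, $p_n=0$ from level $m$ until the first record. Afterwards
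$p_n$ is at most its value at the latest record. Since the finite labels
increase strictly and $r\ge4$,
\[
\sum_{m\le n<M}a_n(\omega)\le2\sum_{j>j_0}r^{-j}
+\frac83\sum_{\text{records}}2^{p_n}r^{-\lambda_n}
\le\frac23\Delta+\frac16\rho<\rho.
\]
This contradicts $\omega\in\Omega_m$ and proves the claim.

If $m$ is the least level with $\omega\notin\Omega_m$, then
$\sum_na_n(\omega)\le\rho+2^m\Delta$. By the claim, the average of
$\sum_na_n$ is at most
\[
\rho+2^7\Delta+\sum_{m>7}4^{1-m}2^m\Delta\lesssim\rho.
\]

It remains to complete the matchings. In a vertex of level $n$, the
unmatched leaves all lie in one child, and their number is even. If a child
has $q$ leaves, at least $(N_n-2)q/2\ge q$ accepted pairs in the vertex
avoid that child. For every two unmatched leaves, break one such pair and
match its members with them. This affects a fraction at most $2/N_n$ of the
leaves. The average cost grows by at most
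$\sum_n2^{n+1}\Delta/N_n\lesssim\rho$. Let $\pi_n$ exchange matched leaves.
\end{proof}

\begin{proposition}\label{coupling}
Let $\mathcal P_7,\ldots,\mathcal P_M$ be an increasing sequence of
partitions of $F$ such that $\mathcal P_n$ refines $\mathcal L_n$. There are
random pairs $(Z_n,Z_n')$, $n<M$, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $Z_n$ and $Z_n'$ have law $\nu$ and lie in the same cell of
$\mathcal P_n$.
\item $\sum_{n<M}\E c_n(Z_n,Z_n')\lesssim\rho$.
\item If $n<m\le M$, $t\in A\in\mathcal P_n$ and
$A\supset B\in\mathcal P_m$, then
\[
\PP(Z_n=t,\ Z_n'\in B\mid Z_n\in A)\le N_m\,\nu(t\mid A)\,\nu(B\mid A).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Assign to the root of $\Omega$ a cell of $\mathcal P_7$ drawn according to
$\nu$. If a vertex of level $n$ has received $A$, assign to its children
independent cells of $\mathcal P_{n+1}$ drawn according to
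$\nu(\cdot\mid A)$. For each leaf $\omega$, independently draw $x(\omega)$
from $\nu$ conditioned on the cell of $\omega$. Apply Lemma~\ref{matching}
to every outcome. Let $\omega$ be an independent uniform leaf, and put
\[
Z_n=x(\omega),\qquad Z_n'=x(\pi_n\omega).
\]
Given the outcome, $\pi_n\omega$ is uniform too. This gives (i) and (ii).

For (iii), condition on $\omega$ and on the event that its ancestor of level
$n$ has received $A$. If $Z_n'\in B$, then $B$ was assigned to a vertex of
level $m$ whose leaves split from $\omega$ at $n$. There are at most
$N_n\cdots N_{m-1}\le N_m$ such vertices. The cell of each is conditionally
independent of $x(\omega)$ and equals $B$ with probability $\nu(B\mid A)$.
A union bound finishes the proof.
\end{proof}

Only finitely many $w_n$ are non-zero. In each application we take $M$
larger than all levels needed to treat those $n$. Property (iii) will be
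used through the following form of von Neumann's rejection sampling.

\begin{lemma}\label{sampling}
Let $A,U,V$ be random variables with finitely many values, and let $K\ge2$
be an integer such that
\[
\PP(U=u,V=v\mid A)\le K\,\PP(U=u\mid A)\,\PP(V=v\mid A).
\]
For every function $f\ge0$ there are sets $D_a$, each consisting of at most
$K^2$ values taken by $V$ on $\{A=a\}$, such that
\[
\E\max_{v\in D_A}f(U,v)\ge(1-1/K)\,\E f(U,V).
\]
\end{lemma}

\begin{proof}
Let $D_a$ consist of $K^2$ independent samples from the law of $V$ given
$A=a$. Given also $U=u$, accept each sample $v$ independently with
probability $\PP(V=v\mid u,a)/(K\,\PP(V=v\mid a))$. No sample is accepted
with probability $(1-1/K)^{K^2}\le1/K$. Otherwise the first accepted sample
has the law of $V$ given $(u,a)$. So the inequality holds on average over
the sets $D_a$, and hence for some choice of them.
\end{proof}

\section{Quantization and the proof of Theorem~\ref{main1}}\label{s4}

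In this section and the next, constants may depend on $r$, and on $\alpha$
in the Hilbertian case. We begin by representing the costs as squared norms.

\begin{lemma}\label{embed}
There are finite-dimensional normed spaces $E_n$ and maps $\xi_n:F\to E_n$
such that
\[
\|\xi_n(s)-\xi_n(t)\|^2\asymp c_n(s,t),\qquad\|\xi_n(t)\|^2\le w_n(t).
\]
If $\varphi$ is $\alpha$-Hilbertian, the spaces $E_n$ can be taken
Euclidean.
\end{lemma}

\begin{proof}
Add to $F$ a point $o$ with label $\infty$. We have
\[
c_n(s,t)\le4\max\{c_n(s,u),c_n(u,t)\}.
\]
If the three labels agree, this follows from \eqref{basic}. If they do not,
the maximum is at least $\max\{w_n(s),w_n(t)\}\ge c_n(s,t)$. Frink's chain
lemma \cite{F,S} states that a symmetric function $q\ge0$, zero on the
diagonal, with $q(s,t)\le2\max\{q(s,u),q(u,t)\}$ admits a pseudometric
$\delta$ with $q/4\le\delta\le q$. Apply it to $q=\sqrt{c_n}$ and take
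$\xi_n(t)=\delta(t,\cdot)-\delta(o,\cdot)\in\ell^\infty(F\cup\{o\})$.

In the Hilbertian case we use that the Gaussian kernel is positive definite
\cite{Sch}. It gives unit vectors $u_j(t)$ with
\[
\langle u_j(s),u_j(t)\rangle=\exp\bigl(-2^{-n}\|f_j(s)-f_j(t)\|^2\bigr).
\]
Place these systems in orthogonal spaces for different $j$. Put
$\xi_n(t)=\sqrt{w_n(t)}\,u_{\lambda_n(t)}(t)$, and $\xi_n(t)=0$ if
$\lambda_n(t)=\infty$. Then
$c_n(s,t)/\alpha\le\|\xi_n(s)-\xi_n(t)\|^2\le2c_n(s,t)$.
\end{proof}

Define the quantization errors
\[
e_n(m)=\min\bigl\{\E\|\xi_n-y\|^2:\ y:F\to E_n,\ |y(F)|\le N_m\bigr\},
\qquad R(g)=\sum_ne_n(n+g).
\]
The function $R$ is non-increasing. We first compare it with $W$ for small
and for large $g$.

\begin{lemma}\label{ends}
We have $W\lesssim R(3)+\Delta$. Under the assumptions of
Theorem~\ref{main1}, for every $\varepsilon>0$ there is an integer
$1\le H\le C(\varepsilon)h$ with
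\[
R(H)\le\varepsilon W+C(\varepsilon)\Delta.
\]
\end{lemma}

\begin{proof}
Choose a constant $\beta$ with
$c_n(s,t)\le\beta\|\xi_n(s)-\xi_n(t)\|^2$, and let $y$ attain $e_n(n+3)$.
Call $t$ \emph{close} if $\|\xi_n(t)-y(t)\|^2<w_n(t)/(4\beta)$. Two close
points with the same label $j$ and the same value of $y$ have
$c_n<2^nr^{-j}$, so $\varphi_j<2^n$. By \eqref{smallball}, the close points
with label $j$ have measure at most $N_{n+3}/N_{n+4}=1/N_{n+3}$. Summing
over $j>j_0$ gives
\[
\E w_n\le4\beta e_n(n+3)+2^n\Delta/N_{n+3},
\]
and the first assertion follows.

If $|T|\le N_h$, then $R(h)=0$. So assume \eqref{nest}. Fix an integer
$u\ge1$ and define the positive integer $d$ by $2^{d+4}=r^{2uh}2^u$. Let
$n\ge u$ and $m=n+d$. Take $\mathcal Q_m$ from Lemma~\ref{cells} with
$\mu=\nu$. Its common refinement with $\mathcal L_n$ has at most $N_{m+2}$
cells. Let $s,t$ lie in one cell, with label $\lambda_n=j$. If $j=\infty$,
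then $c_n(s,t)=0$. If $k_m(t)\ge j+2uh$, then
\[
\varphi_{j+2uh}(s,t)\le2^{m+4}=(2r^h)^{2u}2^{n-u},
\]
and $2u$ applications of \eqref{nest} give $\varphi_j(s,t)\le2^{n-u}$. In
the remaining case,
\[
c_n(s,t)\le2^nr^{-j}\le2^nr^{2uh-k_m(t)}=2^{m+4-u}r^{-k_m(t)}.
\]
Thus $c_n(s,t)\le2^{-u}\bigl(w_n(t)+2^{m+4}r^{-k_m(t)}\bigr)$ in all cases.
Approximate $\xi_n$ on each cell by one of its values there, and use $y=0$
when $n<u$. By \eqref{SW},
\[
R(d+2)\lesssim2^{-u}(W+\E S_\nu)+2^u\Delta\lesssim2^{-u}W+2^u\Delta.
\]
Choose $u$ large in terms of $\varepsilon$ and put $H=d+2$.
\end{proof}

The couplings allow us to halve the shift $g$ at an additive cost.

\begin{proposition}\label{halving}
For every integer $g\ge1$,
\[
\sqrt{R(g+2)}\le\sqrt{R(2g+2)}+C\sqrt\rho.
\]
\end{proposition}

\begin{proof}
Let $y_n$ attain $e_n(n+2g+2)$. It takes at most $N_{n+4g}$ values. Cut the
levels into consecutive blocks of length $g$, and sort the blocks into five
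classes according to their index modulo $5$. Fix a class. Let
$\mathcal P_m$ be generated by $\mathcal L_m$ and by the maps $y_k$ for
which $k$ lies in a block of this class contained in $[7,m)$. Apply
Proposition~\ref{coupling}.

Let $n$ belong to a block $[a,a+g)$ of the class, and put $m=a+g$. Every
$y_k$ used in $\mathcal P_n$ has $k+4g<a$, so
$|\mathcal P_n|\le N_nN_a\le N_m$. The map $y_n$ is constant on the cells of
$\mathcal P_m$. Apply Lemma~\ref{sampling} with $K=N_m$ and $U=Z_n$, where
$A$ is the $\mathcal P_n$-cell of $Z_n$, $V$ is the $\mathcal P_m$-cell of
$Z_n'$, and
\[
f(t,B)=\bigl(\|\xi_n(t)\|^2-\|\xi_n(t)-y_n(B)\|^2\bigr)_+\le2^n\Delta.
\]
The vectors $y_n(B)$ for the selected cells $B$, together with $0$, form a
set of at most $N_m^3+1\le N_{n+g+2}$ points. The squared distance from
$\xi_n(U)$ to this set is at most $\|\xi_n(U)\|^2-\max_{B\in D_A}f(U,B)$.
Hence
\begin{align*}
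e_n(n+g+2)&\le\E\|\xi_n(Z_n)\|^2-(1-1/N_m)\,\E f(U,V)\\
&\le\E\|\xi_n(Z_n)-y_n(Z_n')\|^2+2^n\Delta/N_n.
\end{align*}
Sum over all $n$, using for each $n$ the coupling of its class. We have
\[
\sum_n\E\|\xi_n(Z_n)-\xi_n(Z_n')\|^2\lesssim\rho,\qquad
\sum_n\E\|\xi_n(Z_n')-y_n(Z_n')\|^2=R(2g+2).
\]
Minkowski's inequality and $\Delta\le\rho$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main1}]
Applying Proposition~\ref{halving} with $g=1,2,4,\ldots$ gives
\begin{equation}\label{iterate}
R(3)\le2R(H)+C\rho\log^2(2H),\qquad H\ge1.
\end{equation}
With $H$ from Lemma~\ref{ends}, we get
$W\le C\varepsilon W+C(\varepsilon)\rho\log^2(2h)$. Since $W$ is finite, a
small fixed $\varepsilon$ yields $W\lesssim\rho\log^2(2h)$, uniformly in
$\nu$. Now use \eqref{SW}, Proposition~\ref{minimax} and Lemma~\ref{easy}.
\end{proof}

\section{Hilbertian families and the proof of Theorem~\ref{main2}}
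\label{s5}

Assume now that the spaces $E_n$ are Euclidean. One application of
Proposition~\ref{coupling} then reduces the shift to its logarithm. The
partitions are chosen by an energy increment, as in the weak regularity
lemma of Frieze and Kannan \cite{FK}. We write $\E^{\mathcal G}$ for
conditional expectation under $\nu$ with respect to a partition
$\mathcal G$.

\begin{proposition}\label{logstep}
For every integer $p\ge1$,
\[
R(10p+8)\le R(2^p)+C\rho+2^{2-p}W.
\]
\end{proposition}

\begin{proof}
Put $\ell=2^p$, $g=5p+4$, and $m_b=7+bg$ for $b\ge0$. Let $y_n$ attain
$e_n(n+\ell)$. We construct increasing partitions $\mathcal G_b$ with
$|\mathcal G_b|\le N_{m_b+g}$ and the following two properties. First,
$\mathcal G_b$ refines $\mathcal L_{m_b}$ and makes $y_n$ measurable
whenever $n+\ell\le m_b$. Second, if $\mathcal G'$ divides each cell of
$\mathcal G_b$ into at most $N_{m_b+3}$ parts, then
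\begin{equation}\label{regular}
\E\|\E^{\mathcal G'}\xi_n-\E^{\mathcal G_b}\xi_n\|^2\le\ell^{-4}\E w_n,
\qquad m_b-\ell<n\le m_b.
\end{equation}

Set $\mathcal G_{-1}=\{F\}$. To construct $\mathcal G_b$, start with the
coarsest refinement of $\mathcal G_{b-1}$ having the first property. It has
at most $N_{m_b}^2N_{m_b+1}=N_{m_b}^4$ cells. As long as \eqref{regular}
fails for some $n$ and $\mathcal G'$, replace the current partition by
$\mathcal G'$. The squared $L^2$-norm of the conditional expectation of
$\xi_n$ then grows by more than $\ell^{-4}\E w_n$. It never decreases under
refinement and never exceeds $\E w_n$. So each of the at most $\ell$ levels
causes at most $\ell^4$ replacements, and at the end
\[
\log|\mathcal G_b|\le(4+8\ell^5)2^{m_b}\le2^{m_b+g}.
\]

Let $b(m)$ be the least $b$ with $m_b\ge m$, and apply
Proposition~\ref{coupling} to $\mathcal P_m=\mathcal G_{b(m)}$. Fix $n$. For
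$b(n)\le b<b(n+\ell)$ put
$\eta_b=\E^{\mathcal G_{b+1}}\xi_n-\E^{\mathcal G_b}\xi_n$. These indices
satisfy $n\le m_b<n+\ell$, so there are at most $\ell$ of them and
\eqref{regular} applies. We claim that
\begin{equation}\label{orth}
\E\langle\eta_b(Z_n'),\xi_n(Z_n)\rangle\le2\ell^{-2}\E w_n.
\end{equation}

Take $m=m_b+1$, so that $\mathcal P_m=\mathcal G_{b+1}$. Apply
Lemma~\ref{sampling} with $K=N_m$ and $V=Z_n$, where $A$ is the
$\mathcal P_n$-cell of $Z_n$, $U$ is the $\mathcal P_m$-cell of $Z_n'$, and
$f(B,t)=\langle\eta_b(B),\xi_n(t)\rangle_+$. On each cell $B\subset A$ of
$\mathcal G_{b+1}$, let $\zeta$ be an element of $\{0\}\cup\xi_n(D_A)$ with
the largest scalar product with $\eta_b(B)$. Then
\[
\E\langle\eta_b(Z_n'),\xi_n(Z_n)\rangle\le2\E\langle\eta_b,\zeta\rangle.
\]
Since $D_A\subset A$ and $w_n$ is constant on $A$, we have
$\|\zeta\|^2\le w_n$. The partition $\mathcal G_b$ refines $\mathcal P_n$,
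so $\zeta$ takes at most $N_m^2+1\le N_{m_b+3}$ values on each of its cells.
Let $\mathcal G'$ be generated by $\mathcal G_b$ and $\zeta$. As $\zeta$ is
measurable for both $\mathcal G'$ and $\mathcal G_{b+1}$, the
Cauchy--Schwarz inequality and \eqref{regular} give
\[
\E\langle\eta_b,\zeta\rangle
=\E\langle\E^{\mathcal G'}\xi_n-\E^{\mathcal G_b}\xi_n,\zeta\rangle
\le\ell^{-2}\E w_n.
\]
This proves \eqref{orth}.

Let $\eta=\sum_b\eta_b=\E^{\mathcal P_{n+\ell}}\xi_n-\E^{\mathcal P_n}\xi_n$.
Then $\E\langle\eta,\xi_n\rangle=\E\|\eta\|^2$. Expanding
$\E\|\xi_n(Z_n')-\xi_n(Z_n)-\eta(Z_n')\|^2\ge0$ and summing \eqref{orth}
over $b$, we obtain
\[
\E\|\eta\|^2\le\E\|\xi_n(Z_n')-\xi_n(Z_n)\|^2+4\ell^{-1}\E w_n.
\]
Now $|\mathcal P_n|\le N_{n+2g}$, and $y_n$ is
$\mathcal P_{n+\ell}$-measurable. Therefore
\begin{align*}
e_n(n+2g)&\le\E\|\xi_n-\E^{\mathcal P_n}\xi_n\|^2\\
&=\E\|\xi_n-\E^{\mathcal P_{n+\ell}}\xi_n\|^2+\E\|\eta\|^2
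\le e_n(n+\ell)+\E\|\eta\|^2.
\end{align*}
Sum over $n$ and use Proposition~\ref{coupling}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}]
By Lemma~\ref{ends}, $W\le C_1(R(3)+\Delta)$. Fix $\varepsilon>0$ and an
integer $p_0\ge8$ with $2C_1(\varepsilon+2^{3-p_0})\le1/2$, and take $H$
from the same lemma. Define $p_{i+1}=2^{p_i-4}$. This sequence is strictly
increasing and satisfies
\[
10p_{i+1}+8\le2^{p_i},\qquad p_{i+2}\ge2^{p_i}.
\]
In particular, $2^{p_I}\ge H$ for some $I\lesssim\log^*h$. Applying
Proposition~\ref{logstep} successively to $p_0,\ldots,p_I$ gives
\[
R(10p_0+8)\le R(H)+C(I+1)\rho+2^{3-p_0}W.
\]
By \eqref{iterate}, $R(3)\le2R(10p_0+8)+C\rho$. Altogether
$W\le W/2+C\rho\log^*h$. We conclude by \eqref{SW} and
Proposition~\ref{minimax}. For the last assertion, take $h=|T|$.
\end{proof}

\section{Examples and the proof of Theorem~\ref{main3}}\label{s6}

The example has $L$ layers of levels, each contributing a constant to
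$\gamma_\varphi$. A tree that profits from one layer is forced into a set
too small to branch in any later layer. The notation of
Sections~\ref{s3}--\ref{s5} is no longer in force.

\subsection{The index set}

Fix an integer $L\ge4$. Put $g_L=2$ and, for $l=L,\ldots,1$,
\[
K_l=16L^32^{g_l},\qquad g_{l-1}=g_l+L^{K_l}+4.
\]
Let $b=2g_0$ and $D_l=2^{b-g_l}$, and let $T$ be a set of $N_b$ points. Note
that $D_l\ge4L^2$ and $\sum_lK_l\le b$. With $g=\max\{g_l,2L\}$ we have
$g_{l-1}\le2^{2^{2^g}}$. Hence
\begin{equation}\label{size}
\log^*|T|\lesssim L.
\end{equation}

Equip $\{0,1\}^{D_l}$ with the uniform probability measure and the Hamming
distance divided by $D_l$. By the bounded differences inequality \cite{McD},
a $1$-Lipschitz function exceeds its mean by at least $x\ge0$ with
probability at most $e^{-2x^2D_l}$. So a ball of radius $1/4$ has measure at
most $e^{-D_l/8}$. Call a subset of the cube \emph{thin} if its measure is
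at most $2^{-D_l/(2L^2)}$. Of two sets at distance greater than $1/L$, one
is thin. Indeed, the distance to the first set lies at least $1/(2L)$ below
its mean on the first set, or at least $1/(2L)$ above its mean on the
second.

The next lemma is a variant of the usual random construction of dispersers;
compare \cite{Si}.

\begin{lemma}\label{hash}
There are maps $f_{l,i}:T\to\{0,1\}^{D_l}$, $1\le l\le L$, $1\le i\le K_l$,
which together separate the points of $T$ and have the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every fibre of $f_{l,i}$ has at most $2^{1-D_l}|T|$ points.
\item If $A\subset T$ and $|A|\ge2^{D_l}$, then $f_{l,i}(A)$ is thin for
fewer than $K_l/L$ indices $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all values independently and uniformly, and recall that
$K_lD_l=16L^32^b$. The maps fail to separate points with probability at most
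$N_b^22^{-K_1D_1}\le1/N_b$. By Chebyshev's inequality, a given fibre is too
large with probability at most $2^{D_l}/N_b$. Since $D_l\le2^{b-2}$,
property (i) fails with probability at most $bN_b^{-1/2}$.

For (ii), it suffices to consider sets of size $S=2^{D_l}$. The cube has
$2^S$ subsets. So for fixed $A$ and $i$, the image is thin with probability
at most $2^S2^{-SD_l/(2L^2)}\le2^{-SD_l/(4L^2)}$. A union bound over $A$ and
over sets of $K_l/L$ indices shows that (ii) fails for a given $l$ with
probability at most
\[
N_b^S\,2^{K_l}\,2^{-SD_lK_l/(4L^3)}=2^{K_l}N_b^{-3S}\le1/N_b.
\]
The sum of all these probabilities is less than $1$.
\end{proof}

For $\iota=(l,i)$, let $\delta_\iota(s,t)$ be the normalized Hamming
distance between $f_\iota(s)$ and $f_\iota(t)$. Put
\[
b_l=b-g_l-4,\qquad a_\iota=b_l-L^i,\qquad u_\iota=\frac1{K_lL^i},\qquad
j_\iota=\min\{j:u_\iota r^j\ge2^{a_\iota}\}.
\]
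Then $a_\iota\ge1$ and $j_\iota\ge1$, and
\begin{equation}\label{weights}
\sum_iu_{l,i}\le\frac2{LK_l},\qquad\sum_\iota u_\iota\le\frac12.
\end{equation}
\emph{Layer $l$} consists of the integers $n$ with $b_l-L^{K_l}<n\le b_l$.
We have $2^{b_l}=D_l/16$, and layer $l+1$ begins at $b_l+5$. For $n$ in
layer $l$, let $i(n)$ be the least $i$ with $a_{l,i}<n$. Each $i\le K_l$
equals $i(n)$ for between $L^i/2$ and $L^i$ integers $n$ of the layer.

\subsection{The two functionals}

\begin{proposition}\label{gap}
Consider a family of distances on $T$ with
$\operatorname{diam}_{d_0}T\le1$ and
\[
\varphi_j=r^j\sum_\iota\theta_\iota(j)u_\iota\delta_\iota,
\]
where $\theta_\iota(j)\ge0$ and
\begin{equation}\label{theta}
\theta_\iota(j)\ge1\quad(j\ge j_\iota),\qquad
\theta_\iota(j)\le2\min\{1,r^{j-j_\iota}\}\quad(j\le b).
\end{equation}
Then $\gamma_\varphi(T)\ge L/16$ and $\rho_\varphi(T)\le1+18r^2$.
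\end{proposition}

\begin{proof}
Fix a partition scheme. Let $n$ lie in layer $l$ and put $\iota=(l,i(n))$.
By Lemma~\ref{hash}(i), the cells of $\mathcal A_n$ with
$\delta_\iota$-diameter at most $1/4$ cover a fraction at most
$2^{D_l/16}\cdot2e^{-D_l/8}\le1/2$ of $T$. Let $A$ be any other cell, and
let $j$ be least with $u_\iota r^j\ge2^{n+2}$. Then $j\ge j_\iota$, so
$\varphi_j>2^n$ for some pair in $A$. Consequently
\[
2^nr^{-j_n^\varphi(A)}\ge2^nr^{1-j}>u_\iota/4.
\]
Averaging over $t\in T$ and summing over $n$ gives
\[
\gamma_\varphi(T)\ge\sum_{l,i}\frac{L^i}2\cdot\frac12\cdot\frac{u_{l,i}}4
=\frac L{16}.
\]

Now fix a separation tree. We choose a branch, ignoring steps with
$\mathbf j=\infty$, which contribute nothing. Suppose that the children of
the current node have parameters $(n,j)$ with $j<\infty$. Then $n\le b$. If
$n$ lies in a layer $l$ and some child has a thin image under $f_{l,i(n)}$,
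move to that child and call $n$ \emph{marked}. Otherwise move to any child.
In either case pick $s,t$ in two different children. If $n$ lies in layer
$l$ and is not marked, we can and do pick them with
$\delta_{l,i(n)}(s,t)\le1/L$.

Put $v_n=2^nr^{-j-2}$. It suffices to show that $\sum_nv_n\le18$ along the
branch. The steps with $j+2>b$ contribute at most $2^{b+1}r^{-b}\le1$. For
the other steps, $\varphi_{j+2}(s,t)>2^n$ gives
\[
v_n<\sum_\iota\theta_\iota(j+2)u_\iota\delta_\iota(s,t).
\]
We use $\theta_\iota(j+2)\le2$ when $a_\iota<n$. When $a_\iota\ge n$, we use
\[
\theta_\iota(j+2)\le2r^{j+2-j_\iota}\le2u_\iota2^{n-a_\iota}/v_n.
\]
It follows that $v_n\le P_n+Q_n^2/v_n$, and hence $v_n\le P_n+Q_n$, where
\[
P_n=2\sum_{a_\iota<n}u_\iota\delta_\iota(s,t),\qquad
Q_n=\Bigl(2\sum_{a_\iota\ge n}u_\iota^22^{n-a_\iota}\Bigr)^{1/2}.
\]
By \eqref{weights},
$\sum_nQ_n\le\sqrt2\sum_\iota u_\iota\sum_{k\ge0}2^{-k/2}\le3$.

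It remains to prove $\sum_nP_n\le14$. Fix $l$ and consider the terms with
$\iota=(l,i)$. There are at most $g_l+4\le K_l$ steps with $n>b_l$, and by
\eqref{weights} they contribute at most $4/L$. The steps before layer $l$
contribute nothing. For $n$ in layer $l$, the indices $i>i(n)$ contribute at
most $4u_{l,i(n)}/L$. The index $i(n)$ contributes at most $2u_{l,i(n)}/L$
if $n$ is unmarked, and at most $2u_{l,i(n)}$ if it is marked. Let $m_l$ be
the number of distinct values of $i(n)$ at marked steps of layer $l$. Since
$L^iu_{l,i}=1/K_l$,
\[
\sum_nP_n\le\sum_{l=1}^L\Bigl(\frac{10}L+\frac{2m_l}{K_l}\Bigr).
\]

Suppose that $m_l\ge K_l/L$. The node reached at the last marked step of
layer $l$ is contained in all earlier nodes of the branch. It therefore has
thin images under $m_l$ of the maps $f_{l,i}$, and by Lemma~\ref{hash}(ii)
it has fewer than $2^{D_l}$ points. A step in a later layer would require at
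least $N_{b_l+5}/2=2^{2D_l-1}$ points, so there is no such step. Thus
$m_l\ge K_l/L$ for at most one $l$. Hence $\sum_lm_l/K_l\le2$ and
$\sum_nP_n\le14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main3}]
Choose the largest $L$ for which $|T|\le M$. By \eqref{size} applied to
$L+1$, we have $L\gtrsim\log^*M$. It remains to give three families to which
Proposition~\ref{gap} applies.

For (a), identify $t$ with the vector $(f_\iota(t))_\iota$. Let $d_0$ be the
$\ell^\infty$ distance, and put
\[
\varphi_j(x,y)=r^j\sum_{\iota=(l,i):\ j_\iota\le j}
\frac{u_\iota}{D_l}\|x_\iota-y_\iota\|_1.
\]
This is a seminorm of $x-y$, and $\varphi_{j+1}\ge r\varphi_j$. Condition
\eqref{initial} holds because $\varphi_j=0$ for $j\le0$. On vectors with
entries in $\{0,1\}$, each $\varphi_j$ is a squared Euclidean distance. Here
$\theta_\iota(j)=\mathbf 1_{\{j\ge j_\iota\}}$, which satisfies
\eqref{theta}.

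For (b), multiply the preceding $\varphi_j$ by $2^{j/M}$. Since $b\le M$,
condition \eqref{theta} still holds. The new family satisfies
$\varphi_{j+M}\ge2r^M\varphi_j$, and hence \eqref{nest} with $h=M$.

For (c), consider the triples $(\iota,m,k)$ with $\iota=(l,i)$,
$m\ge j_\iota$ and $1\le k\le D_l$. Let $\sigma$ give such a triple the mass
$r^mu_\iota/D_l$, and identify $t$ with the function
$(\iota,m,k)\mapsto r^{-m}f_\iota(t)_k$. These functions lie in
$L^2(\sigma)$, and
\[
\|s-t\|^2_{L^2(\sigma)}\le\sum_\iota u_\iota\sum_{m\ge1}r^{-m}\le1.
\]
The family \eqref{levy} has the form required in Proposition~\ref{gap}, with
\[
\theta_\iota(j)=\sum_{m\ge j_\iota}r^{m-j}\min\{r^{2(j-m)},1\}
=\sum_{m\ge j_\iota}r^{-|m-j|}.
\]
Since $r\ge4$, these coefficients satisfy \eqref{theta}.
\end{proof}

\end{document}
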